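\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\sgn}{sgn}

\title[Stationary values on time scales]{Stationary values of composition
functionals and the box dimension of the time scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how large the set of stationary values of a composition
functional
$H\bigl(\int_a^b f_1\Delta t,\ldots,\int_a^b f_n\Delta t\bigr)$, $n\ge2$,
can be when the end-points are fixed, $H$ is rational, and each $f_i$ is a
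combination of $(x^\Delta)^2$, $x^\Delta$, $x^\sigma$ and $1$ with
rd-continuous coefficients. On every compact time scale, the supremum of
the Hausdorff dimension of this set is $\min\{1,(n-1)\delta/(1+\delta)\}$,
where $\delta$ is the lower box dimension of the time scale. If
$(n-1)\delta>1+\delta$, the stationary values can fill an interval. For
$n\le3$ they always have measure zero. Consequences are given for products,
quotients and isoperimetric problems.
\end{abstract}

\maketitle

\section{Introduction}

The theory of time scales \cite{BP,Hilger} allows a variational problem to
be posed on any closed set of real numbers \cite{Bohner}. Malinowska and
Torres \cite{MT} brought into this setting the composition functionals of
Castillo, Luce\~no and Pedregal \cite{CLP},
\[
\cL[x]=H\left(\int_a^b f(t,x^\sigma(t),x^\Delta(t))\Delta t\right),
\qquad f=(f_1,\ldots,f_n).
\]
They proved an Euler-Lagrange equation and multiplier rules for normal and
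abnormal isoperimetric problems. Nabla and delta-nabla versions followed
\cite{DT,MT2}. In four of the five variational examples of \cite{MT}, $H$
is rational and the Lagrangians have the form
\begin{equation}\label{lag}
f_i(t,y,v)=A_i(t)v^2+B_i(t)v+\beta_i(t)y+\gamma_i(t).
\end{equation}
The Euler-Lagrange equation is then linear once the values of the integrals
are frozen, and each of those computations ends with at most two
candidates. One may hope that, in this class, the equation always leaves
only a negligible set of candidate values. Applied to a constraint, such a
theorem would also remove the abnormal case at almost every level.

We show that the answer depends on the lower box dimension $\delta$ of the
time scale. For rational $H$, fixed end-points and $n\ge2$ Lagrangians
\eqref{lag} with rd-continuous coefficients, the supremum of the Hausdorff
dimension of the set of stationary values is
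\begin{equation}\label{formula}
\min\left\{1,\ \frac{(n-1)\delta}{1+\delta}\right\}.
\end{equation}
On a real interval, three such integrals always give a set of measure zero,
while four can make every number in $[0,1]$ a stationary value.

The closest earlier work concerns Sard's theorem in infinite dimension.
Kupka \cite{Kupka} found a cubic polynomial on $\ell^2$ whose critical
values fill an interval. Yomdin (see \cite{YC}) and Lerario, Rizzi and
Tiberio \cite{LRT} bounded the dimension of the critical values under
exponentially good finite-dimensional approximation, and \cite{LRT} has
counterexamples for slow exponential rates. The regime $\delta>0$ studied
here is that of polynomial rates, and we know of no earlier estimate for it.
Our upper bound combines Yomdin's method of near-critical values with the
$\varepsilon$-nets of Haussler and Welzl \cite{HW}. Our examples use series
of simple fractions, as in Wolff \cite{Wolff}, and the familiar device of
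adding Cantor sets of critical values \cite{Grinberg}.

Section~\ref{sec:prm} collects the tools. In Section~\ref{sec:up} we
formulate the problem, prove the upper bound (Theorem~\ref{thm:upper}) and
settle the case of three integrals (Theorem~\ref{thm:three}).
Section~\ref{sec:low} gives the matching examples (Theorem~\ref{thm:lower})
and treats products (Corollary~\ref{cor:product}) and quotients
(Corollary~\ref{cor:quotient}). Isoperimetric problems are discussed in
Section~\ref{sec:iso}.

\section{Preliminaries}\label{sec:prm}

Throughout, $\T$ is a compact time scale with at least three points,
$a=\min\T$ and $b=\max\T$. We write $[a,b)$ for $\T\setminus\{b\}$. The
forward jump $\sigma$, the graininess $\mu$, the delta derivative and the
spaces $C_{rd}$ and $C^1_{rd}$ are as in \cite{BP}. The delta integral is
the integral over $[a,b)$ with respect to the sum of Lebesgue measure on
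$\T$ and of the masses $\mu(t)$ at the right-scattered points \cite{CV}.
The space $C_{rd}$ is separable in the supremum norm, because its elements
are regulated and can jump only at the countably many right-scattered
points. The letter $C$ denotes positive constants that may change from line
to line.

\begin{definition}
Let $N(\varepsilon)$ be the least number of closed real intervals of length
$\varepsilon$ that cover $\T$. The \emph{lower box dimension} of $\T$ is
\[
\delta=\liminf_{\varepsilon\to0}
\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\in[0,1].
\]
\end{definition}

Let $\mu_1\ge\mu_2\ge\cdots$ be the lengths of the gaps $(t,\sigma(t))$ of
$\T$, followed by zeros if there are finitely many, and put
\[
\tau_K=b-a-(\mu_1+\cdots+\mu_K).
\]
The link between such tails and dimension goes back to Besicovitch and
Taylor \cite{BT}. We need it in the following form, where $1/0=\infty$.

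\begin{lemma}\label{lem:gaps}
\begin{itemize}
\item[(i)] If $p=1$ or $1<p<1/\delta$, then $\tau_K\le CK^{1-p}$ for
infinitely many $K$.
\item[(ii)] If $p>1/\delta$, there are $\phi_1,\phi_2,\ldots\in C_{rd}$
such that $\phi_j\phi_k=0$ for $j\ne k$, and
\[
|\phi_k|\le1,\qquad \int_a^b\phi_k\,\Delta t=0,\qquad
\int_a^b|\phi_k|^3\Delta t\ge k^{-p}/C .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The case $p=1$ is trivial. A cover of $\T$ by $N(\varepsilon)$
intervals leaves uncovered fewer than $N(\varepsilon)$ real intervals
between $a$ and $b$, and each lies in a gap. Hence
$\tau_{N(\varepsilon)}\le\varepsilon N(\varepsilon)$. If $p<1/\delta$,
there are arbitrarily small $\varepsilon$ with
$N(\varepsilon)\le K:=\lfloor\varepsilon^{-1/p}\rfloor$. For these,
$\tau_K\le\varepsilon K\le K^{1-p}$.

(ii) It suffices to find rd-continuous $0\le\theta_k\le1$, with pairwise
products zero, such that $\int_a^b\theta_k^3\Delta t\ge k^{-p}/C$. Indeed,
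one can then take $\phi_k=s\theta_{2k-1}-s'\theta_{2k}$, where
$s,s'\in(0,1]$ make the integral vanish and one of them equals $1$.

Suppose that $\T$ has positive Lebesgue measure. Since $p>1$, there are
disjoint open real intervals of which the $k$th meets $\T$ in measure at
least $k^{-p}/C$. Continuous cut-off functions supported in them will do.

Suppose that $\T$ has Lebesgue measure zero, so that
$\tau_K=\sum_{i>K}\mu_i$. Fix $p'$ with $1/\delta<p'<p$. Deleting the $K$
largest gaps shows that $N(\varepsilon)\le K+1+\tau_K/\varepsilon$. Taking
$\varepsilon=K^{-p'}$, we see that $\tau_K\ge K^{1-p'}$ for all large $K$,
since otherwise $\delta\le1/p'$. So $\tau_K\ge K^{1-p'}/C$ for all $K$.

Choose nondecreasing powers of two $q_k\le Ck^{p/p'}$ with $\sum1/q_k<1$.
Choose pairwise disjoint residue classes $R_k$ modulo $q_k$ in the positive
integers. This can be done inductively, because the earlier classes are
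unions of classes modulo $q_k$ and have total density less than $1$. By
monotonicity,
\[
\sum_{i\in R_k}\mu_i\ge\sum_{j\ge1}\mu_{jq_k}\ge\tau_{q_k}/q_k\ge k^{-p}/C .
\]
Take finitely many gaps with indices in $R_k$ that carry at least half of
the sum on the left. Let $\theta_k$ be the indicator function of the set of
their left end-points.
\end{proof}

We quote two results from real algebraic and discrete geometry.

\begin{lemma}[{\cite[Chapter 4]{YC}}]\label{lem:path}
Let $Z$ be a subset of a ball of radius $R$ in $\R^d$, defined by at most
$s$ polynomial equations and inequalities of degree at most $s$. Then $Z$
has at most $C$ connected components, and any two points of a component are
joined in $Z$ by a piecewise smooth curve of length at most $CR$. Here $C$
depends only on $d$ and $s$.
\end{lemma}

\begin{lemma}[{$\varepsilon$-net theorem, \cite{HW},
\cite[Chapter 10]{Mat}}]\label{lem:net}
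Let $A$ be a measurable map from a probability space to $\R^n$, and let
$K\ge2$. Some set of at most $C(n)K\log K$ points meets every set
$A^{-1}(\Pi)$ of probability greater than $1/K$, where $\Pi$ is an
intersection of two open or closed half-spaces.
\end{lemma}

Finally, let $Z\subset\R^d$ be bounded and nonempty, with affine hull of
dimension $e$. A \emph{frame} of $Z$ is a list $z^0,\ldots,z^e\in Z$ whose
simplex has at least half the supremum of the $e$-dimensional volumes of
such simplices. It gives coordinates $s\in\R^e$ on the affine hull through
$z=z^0+\sum s_j(z^j-z^0)$. By Cramer's rule, $|s_j|\le2$ on $Z$. Hence, if
an affine function is bounded by $\eta$ on the frame, then its values on $Z$
and its gradient in $s$ are bounded by $C(d)\eta$.

\section{Stationary values}\label{sec:up}

Let $n\ge2$. We consider, over all $x\in C^1_{rd}$, the problem
\begin{equation}\label{vp}
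\begin{gathered}
\cL[x]=H(F_1,\ldots,F_n),\qquad
F_i=\int_a^bf_i(t,x^\sigma(t),x^\Delta(t))\Delta t,\\
x(a)=x_a,\qquad x(b)=x_b .
\end{gathered}
\end{equation}
We write $\cL\in\cQ_n$ if:
\begin{itemize}
\item[(i)] $H$ is a real rational function, and only those $x$ are
admissible for which its denominator does not vanish at
$F=(F_1,\ldots,F_n)$;
\item[(ii)] each $f_i$ has the form \eqref{lag} with
$A_i,B_i,\beta_i,\gamma_i\in C_{rd}$.
\end{itemize}

\begin{definition}
An admissible $x$ is an \emph{extremal} if the Euler-Lagrange equation
\[
\sum_{i=1}^nH_i'(F)\left(f_{iv}-\int_a^tf_{iy}\,\Delta\tau\right)
=\mathrm{const}
\]
holds along $x$ on $[a,b)$. The number $\cL[x]$ is then a \emph{stationary
value}. The set of stationary values is denoted by $S(\cL)$.
\end{definition}

This is the notion of extremal in \cite[Definition 4.2]{MT}. By the
Dubois-Reymond lemma \cite{Bohner}, it means that the first variation
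vanishes.

Subtracting an affine function from $x$ and integrating $\beta_ix^\sigma$
by parts, we may assume that $x_a=x_b=0$ and that, with $v=x^\Delta$,
\[
F=F^0+\int_a^b(Av^2+Bv)\Delta t,\qquad \int_a^bv\,\Delta t=0 .
\]
Here $F^0\in\R^n$, and $A,B$ are rd-continuous with values in $\R^n$.

A rational function has finitely many critical values, so the extremals
with $\nabla H(F)=0$ can be ignored. Put $m=n-1$. After a permutation of the
indices, any other extremal belongs, for some integer $M$, to the set $X_M$
of extremals with
\[
|v|\le M,\qquad 0<|H_n'(F)|\le M,\qquad
\lambda:=\frac{(H_1'(F),\ldots,H_m'(F))}{H_n'(F)}\in[-1,1]^m .
\]
It is therefore enough to estimate $\cL(X_M)$. For
$z=(\lambda,c)\in\R^m\times\R$ write
\[
\Lambda=(\lambda,1),\qquad \ell_t(\lambda)=\Lambda\cdot A(t),\qquad
\nu_t(z)=c-\Lambda\cdot B(t).
\]
The Euler-Lagrange equation says that, for some constant $c$,
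\begin{equation}\label{EL}
2\ell_t(\lambda)v(t)=\nu_t(z),\qquad t\in[a,b).
\end{equation}
Thus each $x\in X_M$ determines a point $z=z(x)$. Both $F$ and $z$ are
bounded on $X_M$. In this section, constants may depend on $\T$, $\cL$
and $M$.

\begin{lemma}\label{lem:local}
Let $x_0\in Y\subset X_M$, $\lambda^0=\lambda(x_0)$, $0<\theta\le1/2$, and
let $N\ge1$ be an integer. Suppose that $[a,b)$ is partitioned into Borel
sets $T_1$ and $T_2$ such that
\begin{itemize}
\item[(i)] for $t\in T_1$, $\ell_t(\lambda^0)\ne0$ and
$|\ell_t/\ell_t(\lambda^0)-1|\le\theta$ on $\lambda(Y)$;
\item[(ii)] $\int_{T_2}\sup_{\lambda(Y)}|\ell_t|\,\Delta t\le\eta$.
\end{itemize}
Then $\cL(Y)$ is covered by $C$ intervals of length $C(\eta+\theta^N)$.
The constant may depend on $N$, but not on $Y$, $T_1$, $\theta$ or $\eta$.
\end{lemma}

\begin{proof}
Use the coordinates $s\in\R^e$ given by a frame of $z(Y)$, and regard
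$\Lambda$, $\ell_t$ and $\nu_t$ as affine functions of $s$. Fix $x\in Y$,
and let $s_x$ correspond to $z(x)$. Since $\int_a^bv\Delta t=0$, we have for
all $s$
\[
\Lambda(s)\cdot F=\Lambda(s)\cdot F^0+\int_a^bJ_t(s)\Delta t,\qquad
J_t(s)=\ell_t(s)v(t)^2-\nu_t(s)v(t).
\]
By \eqref{EL}, $|\nu_t|\le2M|\ell_t|$ on $z(Y)$. Hence the value of the
affine function $J_t$ at $s_x$, and its gradient, are bounded by
$C\sup_{\lambda(Y)}|\ell_t|$. In particular, $T_2$ contributes at most
$C\eta$ to the value and the gradient of the integral.

For $t\in T_1$ put $q_t=-\nu_t^2/(4\ell_t)$ and
$e_t=1-\ell_t/\ell_t(\lambda^0)$. The difference
\[
J_t-q_t=\ell_t\left(v(t)-\frac{\nu_t}{2\ell_t}\right)^2
\]
vanishes at $s_x$ together with its gradient. The function
\[
P_t=q_t(1-e_t^N)
=-\frac{\nu_t^2}{4\ell_t(\lambda^0)}\left(1+e_t+\cdots+e_t^{N-1}\right)
\]
is a polynomial in $s$ of degree at most $N+1$. Its coefficients are
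bounded uniformly in $t$, because $\nu_t$, $\nu_t/\ell_t(\lambda^0)$ and
$e_t$ are uniformly bounded on $z(Y)$. Also
$|e_t(s_x)|+|\nabla e_t|\le C\theta$. Hence $P_t-J_t$ and its gradient are
at most $C\theta^N$ at $s_x$.

It follows that the polynomial
\[
R(F,s)=\Lambda(s)\cdot(F-F^0)-\int_{T_1}P_t(s)\Delta t,
\]
which does not depend on $x$, satisfies $|R|\le\omega$ and
$|\nabla_sR|\le\omega$ at the point $(F,s_x)$ of every $x\in Y$. Here
$\omega=C(\eta+\theta^N)$.

Let $M'$ bound $|F|$ on $X_M$. Let $Z$ be the set of
$(F,s,u)\in\R^n\times[-2,2]^e\times[-1,1]$ such that $H$ is defined at $F$,
$|F|\le M'$, $|H_n'(F)|\le M$, and
\[
\nabla H(F)=H_n'(F)\Lambda(s),\qquad R(F,s)=\omega u,\qquad
|\nabla_sR(F,s)|\le\omega .
\]
Each $x\in Y$ gives a point of $Z$. Along a curve in $Z$,
\[
dH=H_n'\,\Lambda\cdot dF=H_n'\,(\omega\,du-\nabla_sR\cdot ds).
\]
By Lemma~\ref{lem:path}, $Z$ has at most $C$ components, and $H$ varies by
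at most $C\omega$ on each of them.
\end{proof}

\begin{theorem}\label{thm:upper}
If $\T$ has lower box dimension $\delta$ and $\cL\in\cQ_n$, then
\[
\dim_HS(\cL)\le\frac{(n-1)\delta}{1+\delta}.
\]
\end{theorem}

\begin{proof}
Let $p=1$ or $1<p<1/\delta$, and fix $0<\varepsilon<1/2$. Let $K$ be large
with $\tau_K\le CK^{1-p}$, as in Lemma~\ref{lem:gaps}(i). The constants
below do not depend on $K$. Put $\theta=K^{-\varepsilon}$, $h=K^{-p-1}$, and
\[
\Theta=\{\pm h(1+\theta)^j:0\le j\le J\},
\]
where $J$ is the least index for which $h(1+\theta)^J$ exceeds the supremum
of $|\ell_t(\lambda)|$ over $t\in[a,b)$ and $\lambda\in[-1,1]^m$. Then
$|\Theta|\le CK^\varepsilon\log K$.

Let $G$ consist of the left end-points of the $K$ largest gaps, or of all
gaps if there are fewer. The set $T^*=[a,b)\setminus G$ has delta measure
$\tau_K$. Let $G'\subset T^*$ be given by Lemma~\ref{lem:net} for the map
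$A$ and the normalized delta measure on $T^*$. If $\tau_K=0$, take
$G'=\emptyset$. Divide $[-1,1]^m$ into cells according to the signs of the
affine functions
\[
\ell_t-\vartheta\quad(t\in G\cup G',\ \vartheta\in\Theta),\qquad
\lambda_i-j/K\quad(1\le i\le m,\ |j|\le K).
\]
There are at most $CK^{1+2\varepsilon}$ of these functions, and hence at
most $CK^{m(1+2\varepsilon)}$ cells.

Let $Y\ne\emptyset$ consist of the $x\in X_M$ whose $\lambda$ lies in a
given cell, and let $\lambda^0,\ldots,\lambda^e$ be a frame of
$\lambda(Y)$. Call $t$ \emph{separating} if, for some $j$ and some
$\vartheta\in\Theta$,
\[
\ell_t(\lambda^0)\le\vartheta<\ell_t(\lambda^j)\quad\text{or}\quad
\ell_t(\lambda^j)\le\vartheta<\ell_t(\lambda^0).
\]
Each of these conditions says that $A(t)$ lies in an intersection of two
half-spaces, and none of them holds on $G\cup G'$. So the separating points
have delta measure at most
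\begin{equation}\label{sep}
2m|\Theta|\tau_K/K\le CK^{-p+2\varepsilon}.
\end{equation}

We make two observations. First, the cell has diameter at most $C/K$. If
$|\ell_t(\lambda^0)|\ge K^{-1+\varepsilon}$, this gives
\begin{equation}\label{ratio}
\ell_t(\lambda^0)\neq0\quad\text{and}\quad
|\ell_t/\ell_t(\lambda^0)-1|\le C_1\theta\ \text{ on }\lambda(Y),
\end{equation}
for a suitably large constant $C_1$. Otherwise it gives
$|\ell_t|\le CK^{-1+\varepsilon}$ on $\lambda(Y)$.

Second, if $t$ is not separating, all the numbers $\ell_t(\lambda^j)$ lie
between the same two consecutive elements of $\Theta$. If these are $\pm h$,
the frame property gives $|\ell_t|\le Ch$ on $\lambda(Y)$. Otherwise it
gives \eqref{ratio}.

Let $T_1$ be the set of $t$ satisfying \eqref{ratio}, and let $T_2$ be its
complement. By the two observations and \eqref{sep},
\[
\int_{T_2}\sup_{\lambda(Y)}|\ell_t|\,\Delta t
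\le CK^{-1+\varepsilon}K^{-p+2\varepsilon}+Ch\le CK^{-p-1+3\varepsilon}.
\]
Apply Lemma~\ref{lem:local} with $C_1\theta$ in place of $\theta$ and a
fixed $N\ge(p+1)/\varepsilon$. Summing over the cells, we cover $\cL(X_M)$
by $CK^{m(1+2\varepsilon)}$ intervals of length $CK^{-p-1+3\varepsilon}$.
As this holds for infinitely many $K$,
\[
\dim_H\cL(X_M)\le\frac{m(1+2\varepsilon)}{p+1-3\varepsilon}.
\]
Let $\varepsilon\to0$ and $p\to1/\delta$.
\end{proof}

For $n=3$ and $\delta=1$ the bound equals $1$. To treat this case we compare
two extremals $x,\tilde x$ with $H_n'\neq0$. Put $w=\tilde v-v$ and
$Q=\int_a^bAw^2\Delta t$. From \eqref{EL} and $\int_a^bw\Delta t=0$ we get
\begin{equation}\label{two}
\Lambda\cdot(\tilde F-F)=\Lambda\cdot Q,\qquad
\tilde\Lambda\cdot(\tilde F-F)=-\tilde\Lambda\cdot Q .
\end{equation}
Consequently, $g=\Lambda\cdot F$ and $\tilde g=\tilde\Lambda\cdot\tilde F$
satisfy
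\begin{equation}\label{dual}
\tilde g-g=\tfrac12(\tilde\Lambda-\Lambda)\cdot(F+\tilde F-Q).
\end{equation}

\begin{theorem}\label{thm:three}
If $n\le3$ and $\cL\in\cQ_n$, then $S(\cL)$ has Lebesgue measure zero, on
every $\T$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper} we may take $n=3$.

\emph{Step 1: regular extremals.} On the open set of $z\in\R^3$ with
$\inf_t|\ell_t(\lambda)|>0$, put $v_z(t)=\nu_t(z)/(2\ell_t(\lambda))$ and
$F(z)=F^0+\int_a^b(Av_z^2+Bv_z)\Delta t$. The function
\[
z\mapsto H(F(z))-cH_3'(F(z))\int_a^bv_z\,\Delta t
\]
is smooth where it is defined. At $z=z(x)$, $x\in X_M$, its value is
$\cL[x]$ and its differential is
$H_3'\int_a^b(2\ell_tv-\nu_t)\,dv_z\,\Delta t=0$. By Sard's theorem, the
extremals with $\inf_t|\ell_t(\lambda)|>0$ give a null set of values.

\emph{Step 2: a continuous family.} Suppose that $\cL(X_M)$ is not null.
Identifying $x$ with $v$, we regard $X_M$ as a Borel subset of the separable
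Banach space $C_{rd}$. By the Jankov--von Neumann theorem
\cite[Theorem 18.1]{Kechris}, the continuous map $\cL:X_M\to\cL(X_M)$ has a
Lebesgue measurable right inverse. Lusin's theorem gives a compact set
$V\subset\R$ of positive measure and a continuous map $L\mapsto x_L\in X_M$
on $V$ with $\cL[x_L]=L$. We may shrink $V$ to any compact subset of
positive measure. By Step 1, assume that $\inf_t|\ell_t(\lambda)|=0$ for
every $x_L$. From now on, $x=x_L$ and $\tilde x=x_{\tilde L}$.

On $\Omega=\{F:H_3'(F)\ne0\}$, regard $\lambda$ and $g=\Lambda\cdot F$ as
rational functions of $F$, and put $\Gamma=(\lambda,g):\Omega\to\R^3$. Then
\begin{equation}\label{contact}
dH=H_3'\,(dg-F_1d\lambda_1-F_2d\lambda_2).
\end{equation}
Stratify $\Omega$ into submanifolds on which $\Gamma$ has constant rank
\cite[Chapter 9]{BCR}. By the rank theorem, $\Omega$ is a countable union of
submanifolds $\Sigma$, each mapped by $\Gamma$ submersively, with connected
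fibres, onto a submanifold $\Sigma'$ of $\R^3$. By \eqref{contact},
$H=\Psi\circ\Gamma$ on $\Sigma$ for a smooth function $\Psi$ on $\Sigma'$.
Shrinking $V$, we may assume that the points $F$ of all $x_L$ lie in one
$\Sigma$. By Sard's theorem we may also assume that $V$ contains no critical
value of $\Psi$. In particular, $\dim\Sigma'\ge1$.

\emph{Step 3: $\dim\Sigma'\le2$.} By \eqref{dual},
\[
\tilde g-g-(F_1,F_2)\cdot(\tilde\lambda-\lambda)=o(|\tilde\lambda-\lambda|)
\]
as $|\tilde L-L|\to0$, uniformly on $V$. By \eqref{contact} and Taylor's
formula for $\Psi$, it follows that $\tilde L-L=o(|\tilde\Gamma-\Gamma|)$
uniformly. If $\dim\Sigma'=1$, then $\Psi$ is a local coordinate, so every
point of $V$ is isolated. This is impossible.

If $\dim\Sigma'=2$, shrink $V$ so that the points $\Gamma$ lie in one chart
with coordinates $(\Psi,s)$. Then $\tilde L-L=o(|\tilde s-s|)$ uniformly.
After a further shrinking, $L\mapsto s$ is injective, hence a homeomorphism
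onto a compact subset of $\R$. Its inverse has oscillation $o(r)$ on
intervals of length $r$, uniformly. So $V$ is null, a contradiction.

\emph{Step 4: $\dim\Sigma'=3$.} Now $\Gamma|_\Sigma$ is a diffeomorphism, so
\eqref{dual} gives $|\tilde F-F|\le C|\tilde\lambda-\lambda|$. Thus
$L\mapsto\lambda$ is injective, and $x_L$ is a uniformly continuous function
of $\lambda$. Suppose that $\lambda$ and $\tilde\lambda$ lie in a square of
small side $r$. Then $|w|\le\eta$, where $\eta=\eta(r)\to0$ as $r\to0$.

Subtracting the two equations \eqref{EL} gives
$2\ell_t(\lambda)w(t)=\tilde c-c+O(r)$. Since $\inf_t|\ell_t(\lambda)|=0$,
we have $\tilde c-c=O(r)$. Therefore
\[
|w(t)|\le W_t(\lambda):=\min\{\eta,\ Cr/|\ell_t(\lambda)|\}.
\]
The trapezoidal rule and \eqref{two} give
\[
|\tilde L-L|
\le\tfrac12\bigl|(\nabla H(F)-\nabla H(\tilde F))\cdot Q\bigr|+Cr^3
\le Cr\int_a^b|A(t)|\,W_t(\lambda)^2\Delta t+Cr^3 .
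\]

Take a grid of side $r$. In each square $I$ that contains some
$\lambda(x_L)$, choose one such point $\lambda_I$. For $A(t)\neq0$ and
$u>0$, the set $\{\lambda\in[-1,1]^2:|\ell_t(\lambda)|\le u|A(t)|\}$ lies in
a strip of width $Cu$, so it meets at most $C(u+r)/r^2$ squares. Hence
\[
|A(t)|\sum_IW_t(\lambda_I)^2
\le C|A(t)|\int_0^\eta u\left(\frac{r}{u|A(t)|}+r\right)\frac{du}{r^2}
\le\frac{C\eta}{r}.
\]
Summing over the squares, we find that $V$ has measure at most
$C(\eta(r)+r)$. Letting $r\to0$ gives a contradiction.
\end{proof}

\section{Sharpness}\label{sec:low}

Fix $0<r<1/2$ and $s>1$, and put $\kappa=2^{-s}r$. Let $E\subset(1,3)$ be
the Cantor set of the points
\[
\lambda=2+\sum_{j\ge1}\left(w_j-\tfrac12\right)r^{j-1},\quad w_j\in\{0,1\},
\qquad\text{and put}\qquad \varphi(\lambda)=\sum_{j\ge1}w_j\kappa^j .
\]
We first represent $\varphi$ by a series of simple fractions whose termwise
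derivative vanishes on $E$. The poles have to be real, because they will
become coefficients of a Lagrangian.

\begin{lemma}\label{lem:poles}
Let $h_0,h_1$ be holomorphic near the disc $|z-2|\le1$ and real on the real
axis. Define $g=h_0+h_1\varphi$ and $\dot g=h_0'+h_1'\varphi$ on $E$. There
are real numbers $\omega_k$ and a bounded sequence
$\alpha_k\in\R\setminus E$ such that, for all $\lambda\in E$,
\[
\sum_{k\ge1}\frac{\omega_k}{\alpha_k-\lambda}=g(\lambda),\qquad
\sum_{k\ge1}\frac{\omega_k}{(\alpha_k-\lambda)^2}=\dot g(\lambda),\qquad
\frac{|\omega_k|}{(\alpha_k-\lambda)^2}\le Ck^{-s}.
\]
\end{lemma}

\begin{proof}
We start from Cauchy integrals and move their poles to the real axis, in
the manner of Runge.

For a binary word $w$ of length $|w|=j$, let $D_w$ be the closed disc with
centre $2+\sum_{i\le j}(w_i-\frac12)r^{i-1}$ and radius $r^j$. Its two
children $D_{w0}$ and $D_{w1}$ are disjoint and lie in its interior, and
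$E=\bigcap_j\bigcup_{|w|=j}D_w$. For $w\ne\emptyset$, let $U_w$ be the
interior of the parent of $D_w$, with the sibling and the two children of
$D_w$ removed. Put $U_\emptyset=\mathbb{C}\setminus(D_0\cup D_1)$. Each
$U_w$ is open and connected, it contains $\partial D_w$, and its closure
misses $E$.

If the Cauchy transform of a measure on $\partial U_w$ vanishes on
$U_w\cap\R$, then it vanishes on $U_w$. By the Hahn--Banach theorem, each
function $1/(\zeta-z)$ with $\zeta\in\partial D_w$ is therefore a uniform
limit on $\partial U_w$ of linear combinations of the functions
$1/(\alpha-z)$, $\alpha\in U_w\cap\R$. Since $\partial D_w$ is compact,
there are a finite nonempty set $P_w\subset U_w\cap\R$ and simple Borel
functions $c_\alpha$ on $\partial D_w$ such that
\[
e_\zeta(z)=\frac1{\zeta-z}-\sum_{\alpha\in P_w}\frac{c_\alpha(\zeta)}{\alpha-z}
\qquad\text{satisfies}\qquad
\frac1{2\pi}\int_{\partial U_w}|e_\zeta(z)|\,|dz|\le\frac{\kappa r}8 .
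\]
This inequality is invariant under real translations and dilations, and up
to such maps there are only three pairs $(U_w,D_w)$. We may thus assume that
the cardinality of $P_w$, its points, and the functions $c_\alpha$ are
bounded independently of $w$, and that
\begin{equation}\label{dist}
\operatorname{dist}(P_w\cup\partial D_w,E)\ge r^{|w|}/C .
\end{equation}
The rational function $e_\zeta$ has all its poles in $U_w$ and vanishes at
infinity. With a suitable orientation of $\partial U_w$, Cauchy's formula
gives
\begin{equation}\label{push}
\frac1{\zeta-\lambda}=\sum_{\alpha\in P_w}\frac{c_\alpha(\zeta)}{\alpha-\lambda}
+\frac1{2\pi i}\int_{\partial U_w}\frac{e_\zeta(z)\,dz}{z-\lambda},
\qquad\lambda\notin\overline{U_w}.
\end{equation}

Consider families $\nu=(\nu_w)$ of complex measures, where $\nu_w$ is
carried by $P_w\cup\partial D_w$ and has total variation $|\nu_w|$. Put
\[
\|\nu\|=\sup_w\frac{|\nu_w|}{(\kappa r)^{|w|}},\qquad
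\mathcal{C}_l\nu(\lambda)=\sum_w\int\frac{d\nu_w(\zeta)}{(\zeta-\lambda)^l}
\quad(l=1,2;\ \lambda\in E).
\]
By \eqref{dist}, the series converge absolutely when $\|\nu\|<\infty$, and
$|\mathcal{C}_l\nu|\le C\|\nu\|\sum_j(2\kappa/r)^j\le C\|\nu\|$.

Suppose that each $\nu_w$ is carried by $\partial D_w$. Integrate
\eqref{push} and its derivative in $\lambda$ against $\nu_w$, and sum over
$w$. This gives
\[
\mathcal{C}_l\nu=\mathcal{C}_lR\nu+\mathcal{C}_lT\nu,\qquad l=1,2.
\]
Here $(R\nu)_w$ has mass $\int c_\alpha\,d\nu_w$ at each $\alpha\in P_w$, so
$\|R\nu\|\le C\|\nu\|$. The family $T\nu$ collects, circle by circle, the
measures $(2\pi i)^{-1}\bigl(\int e_\zeta(z)\,d\nu_w(\zeta)\bigr)dz$ on
$\partial U_w$. A circle $\partial D_{w'}$ is part of $\partial U_w$ for at
most four words $w$, all with $|w|\ge|w'|-1$. Hence
$\|T\nu\|\le\frac12\|\nu\|$. The family $\omega=R\sum_{j\ge0}T^j\nu$
therefore has finite norm, is carried by the sets $P_w$, and satisfies
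$\mathcal{C}_l\omega=\mathcal{C}_l\nu$.

Apply this to $d\nu_\emptyset=h_0\,d\zeta/(2\pi i)$ and
$d\nu_w=w_j\kappa^jh_1\,d\zeta/(2\pi i)$ for $|w|=j\ge1$. Then
$\|\nu\|<\infty$, $\mathcal{C}_1\nu=g$ and $\mathcal{C}_2\nu=\dot g$. List
the points of the sets $P_w$ as $\alpha_1,\alpha_2,\ldots$ in order of
increasing $|w|$, and let $\omega_k$ be the real parts of the corresponding
masses of $\omega$. If $\alpha_k$ comes from a word of length $j$, then
$k\le C2^j$, and \eqref{dist} gives
\[
\frac{|\omega_k|}{(\alpha_k-\lambda)^2}\le C(\kappa/r)^j=C2^{-js}\le Ck^{-s}.
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:real}
Let $\delta>0$ and $s>1/\delta$. Let $(g_i,\dot g_i)$, $i=1,\ldots,m$, be
pairs as in Lemma~\ref{lem:poles}. There are $m+1$ Lagrangians
$A_i(t)v^2+B_i(t)v$, with $A_i,B_i\in C_{rd}$, having the following
property. For every $\lambda\in E^m$ there is $x\in C^1_{rd}$ with
$x(a)=x(b)=0$ such that $(\lambda,1)\cdot(2Ax^\Delta+B)=0$ and
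\[
F_i=\dot g_i(\lambda_i)\quad(i\le m),\qquad
F_{m+1}=\sum_{i=1}^m\bigl(g_i(\lambda_i)-\lambda_i\dot g_i(\lambda_i)\bigr).
\]
In particular, $x$ is an extremal whenever $\nabla H(F)$ is a multiple of
$(\lambda,1)$.
\end{lemma}

\begin{proof}
Interleave the $m$ sequences given by Lemma~\ref{lem:poles} into one
sequence $(\alpha_k,\omega_k)$, whose $k$th term comes from $g_{i(k)}$. For
$\lambda\in E^m$ put
\[
\xi_k=\frac{\sqrt{|\omega_k|}}{\alpha_k-\lambda_{i(k)}},\qquad
\text{so that}\quad|\xi_k|+\sqrt{|\omega_k|}\le Ck^{-s/2}.
\]
Choose $1/\delta<p<q<s$, take $\phi_k$ from Lemma~\ref{lem:gaps}(ii), and set
\[
\psi_k=k^{q/2}\phi_k,\qquad
\chi_k=\frac{\sgn(\omega_k)\,|\phi_k|}{k^q\int_a^b|\phi_k|^3\Delta t}.
\]
Then $|\chi_k|\le Ck^{p-q}$ and
$\int_a^b\chi_k\psi_k^2\Delta t=\sgn\omega_k$. Define
\begin{gather*}
A_i=\sum_{i(k)=i}\chi_k,\qquad B_i=0\qquad(i\le m),\\
A_{m+1}=-\sum_k\alpha_k\chi_k,\qquad
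B_{m+1}=2\sum_k\sqrt{|\omega_k|}\,\chi_k\psi_k,\qquad
v=\sum_k\xi_k\psi_k .
\end{gather*}
Only $v$ depends on $\lambda$. In each series at most one term is nonzero
at any point, and the terms tend to zero uniformly. So the series converge
uniformly and their sums are rd-continuous. Moreover,
$x(t)=\int_a^tv\,\Delta\tau$ vanishes at $b$.

Where $\phi_k\ne0$ we have
\[
(\lambda,1)\cdot(2Av+B)
=2\chi_k\psi_k\left((\lambda_{i(k)}-\alpha_k)\xi_k+\sqrt{|\omega_k|}\right)=0,
\]
and $A=B=0$ where all $\phi_k$ vanish. Finally,
$F_i=\sum_{i(k)=i}\sgn(\omega_k)\xi_k^2=\dot g_i(\lambda_i)$ for $i\le m$,
and
\[
(\lambda,1)\cdot F
=\sum_k\sgn(\omega_k)\left((\lambda_{i(k)}-\alpha_k)\xi_k^2
+2\sqrt{|\omega_k|}\,\xi_k\right)
=\sum_k\frac{\omega_k}{\alpha_k-\lambda_{i(k)}} .
\]
The last sum is $\sum_ig_i(\lambda_i)$.
\end{proof}

Other boundary values are obtained by writing $v-(x_b-x_a)/(b-a)$ for $v$ in
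the Lagrangians. Note also that every $\kappa$ with
\begin{equation}\label{kappa}
0<\kappa<2^{-1-1/\delta}
\end{equation}
is available in Lemma~\ref{lem:real}. It suffices to take $r\in(1/3,1/2)$ so
close to $1/2$ that $s=\log_2(r/\kappa)>1/\delta$.

\begin{theorem}\label{thm:lower}
Let $\T$ have lower box dimension $\delta$, and let $n\ge2$. Then
\[
\sup_{\cL\in\cQ_n}\dim_HS(\cL)
=\min\left\{1,\ \frac{(n-1)\delta}{1+\delta}\right\}.
\]
If $(n-1)\delta>1+\delta$, there is $\cL\in\cQ_n$ for which every real number
between $0$ and $1$ is a stationary value. Both statements remain true if
$H$ is required to be the polynomial
\[
H(F)=F_n+\tfrac12\left(F_1^2+\cdots+F_{n-1}^2\right).
\]
\end{theorem}

\begin{proof}
In view of Theorem~\ref{thm:upper}, we need only give examples, and we may
assume $\delta>0$. Let $m=n-1$ and let $\kappa$ satisfy \eqref{kappa}. Apply
Lemma~\ref{lem:real} with $g_i=z^2/2+2^{i-1}\varphi$ and $\dot g_i=z$. For
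$\lambda\in E^m$ we get $F_i=\lambda_i$ for $i\le m$, so
$\nabla H(F)=(\lambda,1)$. Thus $x$ is an extremal, and
\[
\cL[x]=\Phi(\lambda):=\sum_{i=1}^m2^{i-1}\varphi(\lambda_i).
\]
Hence $S(\cL)$ contains the set
\[
\Phi(E^m)=\Bigl\{\sum_{j\ge1}d_j\kappa^j:\ d_j\in\{0,1,\ldots,2^m-1\}\Bigr\}.
\]
If $m>1+1/\delta$, we may take $\kappa=2^{-m}$, and this set is the real
interval $[0,1]$. Otherwise $\kappa<2^{-m}$, and the set is self-similar
with $2^m$ disjoint pieces of ratio $\kappa$. Its Hausdorff dimension is
$m/\log_2(1/\kappa)$ \cite[Chapter 9]{Falconer}, which tends to
$m\delta/(1+\delta)$ as $\kappa\to2^{-1-1/\delta}$.
\end{proof}

\begin{remark}
The coefficients in these examples depend on $\T$ and are only required to
be rd-continuous. The extremals are not claimed to be minimizers or
maximizers. We do not know whether Theorems~\ref{thm:upper}
and~\ref{thm:three} remain true when terms in $y^2$ and $yv$ are added to
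\eqref{lag}, as in the Sturm-Liouville quotient of \cite[Example 3.11]{MT}.
\end{remark}

Products and quotients, the two cases singled out in \cite{CLP,MT}, behave
differently from each other.

\begin{corollary}\label{cor:product}
\begin{itemize}
\item[(i)] The supremum of $\dim_HS(\cL)$ over the products
$\cL=F_1F_2\in\cQ_2$ is $\delta/(1+\delta)$.
\item[(ii)] If $(n-1)\delta>1+\delta$, there is a product
$\cL=F_1\cdots F_{n+2}\in\cQ_{n+2}$ such that $S(\cL)$ has nonempty interior.
\end{itemize}
\end{corollary}

\begin{proof}
(i) The upper bound is Theorem~\ref{thm:upper}. For $\delta>0$, apply
Lemma~\ref{lem:real} with $m=1$ and $h_0=h_1=2\sqrt z$. Then
$F_1=(1+\varphi(\lambda))/\sqrt\lambda$ and
$F_2=(1+\varphi(\lambda))\sqrt\lambda$, so $\nabla H(F)=F_1\,(\lambda,1)$.
The stationary values $(1+\varphi(\lambda))^2$ form a set of dimension
$1/\log_2(1/\kappa)$. Let $\kappa\to2^{-1-1/\delta}$.

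(ii) Take $m=n-1$, $\kappa=2^{-m}$ and $r>1/3$. We first check that
$E\cdot E$ contains an interval. Call the convex hull of $E\cap D_w$ a basic
interval. Let $I,I'$ be basic intervals of equal length inside a fixed,
sufficiently short basic interval $I_0$. After an affine rescaling,
multiplication on $I\times I'$ is uniformly close to addition on $[0,1]^2$.
The consecutive intervals $[0,2r]$, $[1-r,1+r]$ and $[2-2r,2]$ overlap in
their interiors. Hence $I\cdot I'$ is the union of the products of a child
of $I$ and a child of $I'$. By induction and compactness,
$I_0\cdot I_0\subset E\cdot E$.

Apply Lemma~\ref{lem:real} to the $m+2$ functions
$g_i=\log z+2^{i-1}\varphi$ for $i\le m$ and $g_{m+1}=g_{m+2}=\log z$. Adding
a constant to the last Lagrangian, we obtain
\[
F_i=\frac1{\lambda_i}\quad(i\le m+2),\qquad
F_{m+3}=\gamma+\Phi(\lambda_1,\ldots,\lambda_m)
+\log(\lambda_1\cdots\lambda_{m+2}),
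\]
with $\gamma$ at our disposal. Restrict $\lambda_1,\ldots,\lambda_m$ to the
points of $E$ whose first $J$ digits vanish. Then $\Phi$ takes every value
in $[0,\kappa^J]$, while $\Phi+\log(\lambda_1\cdots\lambda_m)$ stays in an
interval whose length tends to zero as $J\to\infty$. So, for large $J$ and a
suitable $\gamma$, we can always choose $\lambda_{m+1},\lambda_{m+2}\in E$
with $F_{m+3}=1$. Then $\nabla H(F)=H(F)\,(\lambda,1)$, and
$e^{\Phi+\gamma-1}$ is a stationary value.
\end{proof}

\begin{corollary}\label{cor:quotient}
A quotient $\cL=F_2/F_1\in\cQ_2$ has at most countably many stationary
values, on every $\T$.
\end{corollary}

\begin{proof}
An extremal with value $L$ has $\Lambda=(-L,1)$ and $\Lambda\cdot F=0$. So
\eqref{dual} reads $(\tilde L-L)(F_1+\tilde F_1-Q_1)=0$. As $F_1\neq0$, the
functional is locally constant on the set of extremals, which is separable.
\end{proof}

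\begin{example}
Let $\T$ be a real interval, so that $\delta=1$. The supremum
\eqref{formula} is $1/2$ for $n=2$. For $n=3$ it is $1$, although $S(\cL)$ is
null for every $\cL\in\cQ_3$. For $n=4$ there is a problem with continuous
coefficients whose $C^1$ extremals take all values in $[0,1]$. A product of
six integrals can also have an interval of stationary values.

Four is likewise the least $n$ for which some $\cL\in\cQ_n$ has an interval
of stationary values whenever $\delta>1/2$. This applies to the middle-third
Cantor set, where \eqref{formula} becomes $\min\{1,(n-1)\log2/\log6\}$.
\end{example}

\begin{example}
On $\T=\{0\}\cup\{q^{-k}:k\ge0\}$, $q>1$, we have $\delta=0$. So $S(\cL)$ has
dimension zero for every $n$ and every $\cL\in\cQ_n$.

The time scale $\{0\}\cup\{k^{-\beta}:k\ge1\}$, $\beta>0$, is homeomorphic to
the previous one, but has $\delta=1/(1+\beta)$. There \eqref{formula} becomes
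$\min\{1,(n-1)/(\beta+2)\}$. In the class $\cQ_n$, the stationary values
form a null set if $n<\beta+3$, and can fill an interval if $n>\beta+3$. We
do not decide whether they can have positive measure when $n=\beta+3$.
\end{example}

\section{Isoperimetric problems}\label{sec:iso}

Consider the problem of extremizing a composition functional $\cL$, with
fixed end-points, under a constraint $\mathcal{K}[x]=k$, where
$\mathcal{K}\in\cQ_n$. The objective $\cL$ may be any functional allowed in
\cite[Section 4]{MT}. As in that paper, an extremizer is \emph{abnormal} if
it is an extremal of $\mathcal{K}$, and \emph{normal} otherwise. A normal
extremizer satisfies the multiplier rule with $\lambda_0=1$
\cite[Theorem 4.3]{MT}.

\begin{definition}
A level $k$ is \emph{exceptional} for $\mathcal{K}$ if, for some objective,
the problem with constraint $\mathcal{K}[x]=k$ has an abnormal extremizer.
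\end{definition}

\begin{corollary}
Let $\T$ have lower box dimension $\delta$, and let $n\geq2$.
\begin{itemize}
\item[(i)] The supremum over $\mathcal{K}\in\cQ_n$ of the Hausdorff dimension
of the set of exceptional levels is \eqref{formula}.
\item[(ii)] If $n\le3$ or $(n-1)\delta<1+\delta$, then the exceptional levels
of every $\mathcal{K}\in\cQ_n$ form a null set.
\item[(iii)] If $(n-1)\delta>1+\delta$, then there is $\mathcal{K}\in\cQ_n$
for which every level between $0$ and $1$ is exceptional.
\end{itemize}
\end{corollary}

\begin{proof}
An exceptional level belongs to $S(\mathcal{K})$ by definition. Conversely,
let $\tilde x$ be an extremal of $\mathcal{K}$ with
$\mathcal{K}[\tilde x]=k$. It is the unique minimizer of
$\int_a^b(x^\Delta-\tilde x^\Delta)^2\Delta t$ under the constraint, and it
is abnormal. So the set of exceptional levels is $S(\mathcal{K})$, and
Theorems~\ref{thm:upper}, \ref{thm:three} and~\ref{thm:lower} apply.
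\end{proof}

\begin{remark}
Thus the exceptional levels are null for all $n$ and all
$\mathcal{K}\in\cQ_n$ if and only if $\T$ has lower box dimension zero.
Statement (iii) concerns the normality hypothesis of \cite[Theorem 4.3]{MT}.
It does not assert that the multiplier $\lambda_0$ is forced to vanish.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BT} A. S. Besicovitch and S. J. Taylor, \emph{On the complementary
intervals of a linear closed set of zero Lebesgue measure}, J. London Math.
Soc. \textbf{29} (1954), 449--459.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, ``Real Algebraic
Geometry,'' Springer, 1998.

\bibitem{Bohner} M. Bohner, \emph{Calculus of variations on time scales},
Dynam. Systems Appl. \textbf{13} (2004), 339--349.

\bibitem{BP} M. Bohner and A. Peterson, ``Dynamic Equations on Time
Scales,'' Birkh\"auser, 2001.

\bibitem{CV} A. Cabada and D. R. Vivero, \emph{Expression of the Lebesgue
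$\Delta$-integral on time scales as a usual Lebesgue integral; application to
the calculus of $\Delta$-antiderivatives}, Math. Comput. Modelling
\textbf{43} (2006), 194--207.

\bibitem{CLP} E. Castillo, A. Luce\~no and P. Pedregal, \emph{Composition
functionals in calculus of variations. Application to products and
quotients}, Math. Models Methods Appl. Sci. \textbf{18} (2008), 47--75.

\bibitem{DT} M. Dryl and D. F. M. Torres, \emph{The delta-nabla calculus of
variations for composition functionals on time scales}, arXiv:1211.4368.

\bibitem{Falconer} K. Falconer, ``Fractal Geometry,'' 2nd edition, Wiley,
2003.

\bibitem{Grinberg} E. L. Grinberg, \emph{On the smoothness hypothesis in
Sard's theorem}, Amer. Math. Monthly \textbf{92} (1985), 733--734.

\bibitem{HW} D. Haussler and E. Welzl, \emph{$\varepsilon$-nets and simplex
range queries}, Discrete Comput. Geom. \textbf{2} (1987), 127--151.

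\bibitem{Hilger} S. Hilger, \emph{Analysis on measure chains---a unified
approach to continuous and discrete calculus}, Results Math. \textbf{18}
(1990), 18--56.

\bibitem{Kechris} A. S. Kechris, ``Classical Descriptive Set Theory,''
Springer, 1995.

\bibitem{Kupka} I. Kupka, \emph{Counterexample to the Morse-Sard theorem in
the case of infinite-dimensional manifolds}, Proc. Amer. Math. Soc.
\textbf{16} (1965), 954--957.

\bibitem{LRT} A. Lerario, L. Rizzi and D. Tiberio, \emph{Sard properties for
polynomial maps in infinite dimension}, arXiv:2407.02296.

\bibitem{MT} A. B. Malinowska and D. F. M. Torres, \emph{Euler-Lagrange
equations for composition functionals in calculus of variations on time
scales}, Discrete Contin. Dyn. Syst. \textbf{29} (2011), 577--593;
arXiv:1007.0584.

\bibitem{MT2} A. B. Malinowska and D. F. M. Torres, \emph{A general backwards
calculus of variations via duality}, arXiv:1007.1679.

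\bibitem{Mat} J. Matou\v{s}ek, ``Lectures on Discrete Geometry,'' Springer,
2002.

\bibitem{Wolff} J. Wolff, \emph{Sur les s\'eries $\sum A_k/(z-\alpha_k)$},
C. R. Acad. Sci. Paris \textbf{173} (1921), 1327--1328.

\bibitem{YC} Y. Yomdin and G. Comte, ``Tame Geometry with Application in
Smooth Analysis,'' Lecture Notes in Math. 1834, Springer, 2004.

\end{thebibliography}

\end{document}
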